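Claude

*Autonomous unpublished manuscript*

*Research article*

# A one-interval proof of the moving KKT-path tracking bound for event-triggered anchor-assisted neurodynamics

**Abstract:** Wu, Sun, Wang, and Zhong bounded the error with which delayed solver units, corrected sparsely toward an anchor, follow the moving Karush–Kuhn–Tucker (KKT) path of a strongly convex second-order cone (SOC) program. Their bound is local. It assumes uniform residual regularity, a local error bound, bounded delays and disturbances, a Lipschitz anchor history, and an impulsive-delay condition. This note gives a short, self-contained proof under the same hypotheses. The synchronization energy is divided by its intended bound. As long as this ratio has stayed below one, each correction returns it to at most the contraction factor $q$, and it cannot climb from $q$ to one before the next correction. This Razumikhin-type argument replaces the impulse count, the delayed integral inequality, and the weighted small-gain estimate of the original proof. It also gives smaller synchronization constants, which do not depend on the decay rate, and it allows equality in the impulsive-delay condition.

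**Keywords:** time-varying second-order cone optimization; moving KKT path; zeroing neural network; Top-$p$ correction; delayed synchronization; Razumikhin method

**Mathematics Subject Classification:** 34D06, 34K45, 90C25

## 1. Introduction

The forces in a multi-finger grasp can be selected by an SOC program, since Coulomb friction confines each contact force to a circular cone [7]. A changing load turns the solution of this program into a path that must be followed online. Smoothing the cone projector makes the KKT system differentiable [3, 10], and zeroing neural networks use time derivatives of the data to follow the zeros of a moving system [13].

Wu et al. [12] combined these ideas in a redundant architecture. An anchor follows the smoothed KKT path, several solver units exchange delayed states, and at each event the $p$ units with the largest weighted errors are moved toward the anchor. Their main result [12, Theorem 5.3] bounds the distance from every unit to the nonsmoothed path. Its proof rests on an impulsive comparison lemma, which counts the impulses in an arbitrary time window, iterates the flow and jump estimates into a delayed integral inequality, and closes that inequality by a small-gain estimate for exponentially weighted suprema. The anchor is treated through an averaged Jacobian and the Banach perturbation lemma.

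The Razumikhin method offers another approach to stabilizing impulses. Liu and Ballinger [6] and Wang and Liu [11] compared the time that a Lyapunov function needs to cross a band with the time between impulses. Systems with inputs were studied by Chen and Zheng [1] and by Dashkovskiy et al. [2]. Our argument takes the band-crossing idea from [6, 11] and the exponential envelope from Halanay's inequality [4]. It invokes no stability theorem from these works.

This note reproves the tracking bound of [12] under its original hypotheses, which are restated below. The contributions are: (i) The comparison lemma is replaced by one integration of a logarithmic derivative inside a single inter-event interval; (ii) the anchor estimate is obtained from one Taylor remainder, as in the local analysis of Newton's method [9]; and (iii) the two synchronization constants of [12], which diverge as the decay rate approaches its critical value, are replaced by smaller constants that remain valid at that value. We keep the three-term error decomposition and the energy estimate of [12], since they define the constants in the statement, and we prove everything that we use from that paper.

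## 2. Smoothed KKT residual and regularity assumptions

This section fixes the optimization problem and the hypotheses on its residual. Vector norms are Euclidean, and matrix norms are the induced ones.

### 2.1. Smoothed projection and KKT residual

Let $\mathcal K\subset\mathbb R^n$ be a product of $m$ cones of the form $\{(v_0,\bar v):\|\bar v\|\le v_0\}$, and consider

$$
\min_{x\in\mathcal K}\ \tfrac12x^\top Qx+h(t)^\top x\quad\text{s.t.}\quad Gx+\omega(t)=0,
$$

where $Q$ is symmetric positive definite and $h,\omega$ are continuously differentiable. For $\varepsilon>0$, define $\Pi^\varepsilon$ on each block by

$$
\Pi^\varepsilon(v)=\frac12\sum_{\pm}\phi_\varepsilon(v_0\pm\sigma)\begin{bmatrix}1\\ \pm\bar v/\sigma\end{bmatrix},\qquad
\sigma=\sqrt{\|\bar v\|^2+\varepsilon^2},\qquad
\phi_\varepsilon(s)=\frac{s+\sqrt{s^2+\varepsilon^2}}2. \tag{2.1}
$$

Let $\Pi^0$ be the Euclidean projector onto $\mathcal K$. On a block with $\bar v\ne0$, it is given by (2.1) with $\varepsilon=0$ [3]. For $z=(x,\mu,\lambda)$ and $\varepsilon\ge0$, set

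$$
\mathcal R_\varepsilon(z,t)=\begin{bmatrix}Qx+h(t)+G^\top\mu-\lambda\\ Gx+\omega(t)\\ x-\Pi^\varepsilon(x-\lambda)\end{bmatrix}.
$$

The zeros of $\mathcal R_0$ are the KKT points. Fix a continuously differentiable schedule $\varepsilon(t)>0$, and abbreviate

$$
R(z,t)=\mathcal R_{\varepsilon(t)}(z,t),\qquad J=D_zR,\qquad R_t=\partial_tR.
$$

**Assumption 2.1** (Uniform residual regularity). On a set $\mathcal D$, and for all $t\ge0$, the matrix $J$ is invertible and

$$
\|J^{-1}\|\le M_J,\qquad \|R\|\le\bar R,\qquad \|R_t\|\le\bar R_t.
$$

The maps $J,R,R_t$ are Lipschitz in $z\in\mathcal D$ with time-independent constants $L_J,L_R,L_t$, respectively.

**Assumption 2.2** (Smoothed path and tube). A continuous path $z_\varepsilon^*(t)$ satisfies $R(z_\varepsilon^*(t),t)=0$. For some $\rho_R>0$ with $M_JL_J\rho_R\le1$, the closed ball of radius $\rho_R$ about $z_\varepsilon^*(t)$ lies in $\mathcal D$ for all $t\ge0$.

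### 2.2. Smoothing bias

**Assumption 2.3** (Local error bound). There are a path $z^*(t)$ of zeros of $\mathcal R_0$ and a constant $\kappa_0$ such that, for all $t\ge0$, the bound $\|z-z^*(t)\|\le\kappa_0\|\mathcal R_0(z,t)\|$ holds on a neighborhood of $z^*(t)$ that contains $z_\varepsilon^*(t)$.

Let $c_\Pi$ be any constant for which $\|\mathcal R_0-R\|\le c_\Pi\varepsilon(t)$ along the smoothed path, such as the constant in [12, (3.26)]. Because $R$ vanishes on that path, Assumption 2.3 gives

$$
\|z_\varepsilon^*(t)-z^*(t)\|\le C_\varepsilon\,\varepsilon(t),\qquad C_\varepsilon:=\kappa_0c_\Pi. \tag{2.2}
$$

**Remark 2.1** (Existence of $c_\Pi$). The value $c_\Pi=\frac32\sqrt m$ is always admissible. For one block, project $(v,\varepsilon)$ onto the SOC of one higher dimension, delete the last coordinate, and call the result $u$. The projection of $(v,0)$ is $(\Pi^0(v),0)$, so nonexpansiveness gives $\|u-\Pi^0(v)\|\le\varepsilon$. Moreover, $u$ is the expression (2.1) with the same $\sigma$ and with $\phi_0$ in place of $\phi_\varepsilon$. Writing $\delta_\pm=(\phi_\varepsilon-\phi_0)(v_0\pm\sigma)\in[0,\varepsilon/2]$, we get $\|\Pi^\varepsilon(v)-u\|^2\le(\delta_+^2+\delta_-^2)/2\le\varepsilon^2/4$. Thus $\|\Pi^\varepsilon(v)-\Pi^0(v)\|\le3\varepsilon/2$ on each block.

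## 3. Anchor-assisted neurodynamics with sparse correction

This section recalls the architecture of [12] and the constants in its tracking bound.

### 3.1. Anchor and delayed solver units

For $\gamma>0$, let $F=-J^{-1}(\gamma R+R_t)$. The anchor $z_0$ and the solver units $z_1,\dots,z_{N_s}$ satisfy, for almost every $t\ge0$,

$$
\dot z_0=F(z_0,t)+J^{-1}(z_0,t)d_0(t), \tag{3.1}
$$

$$
\dot z_i=F(z_i,t)+J^{-1}(z_i,t)d_i(t)+\alpha\sum_{j=1}^{N_s}a_{ij}\bigl[z_j(t-\tau_{ij}(t))-z_i(t)\bigr]. \tag{3.2}
$$

Here $\alpha>0$, $a_{ij}\ge0$, $0\le\tau_{ij}(t)\le\bar\tau$, $\|d_0\|\le\bar d_0$, and $\|d_i\|\le\bar d$ for $i\ge1$. The states extend continuous histories on $[-\bar\tau,0]$. They are absolutely continuous between events and right-continuous at events. The anchor never jumps.

**Assumption 3.1** (Trajectories and anchor history). All states remain in $\mathcal D$. On $[-\bar\tau,0]$, the anchor is Lipschitz with constant $\nu_0:=M_J(\gamma\bar R+\bar R_t+\bar d_0)$.

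Assumptions 2.1 and 3.1 restate Assumptions 4.1 and 4.2 of [12]. Assumption 2.2 is the choice of tube in its Section 5.1, and Assumption 2.3 is the additional hypothesis of its Theorem 5.3.

### 3.2. Event-triggered sparse correction

For weights $\pi_i>0$ with minimum $\pi_{\min}$, put

$$
r_i=z_i-z_0,\qquad V=\sum_{i=1}^{N_s}\pi_i\|r_i\|^2,\qquad \bar V(t)=\sup_{t-\bar\tau\le s\le t}V(s),\qquad V_0=\bar V(0).
$$

We allow any event sequence satisfying

$$
0=t_0<t_1<\cdots,\qquad t_k\to\infty,\qquad t_{k+1}-t_k\le\Delta_{\max}. \tag{3.3}
$$

The trigger of [12] waits at least $\Delta_{\min}>0$ and at most $\Delta_{\max}$ by definition, so it satisfies (3.3).

At each $t_k$ with $k\ge1$, the $p\ge1$ units with the largest values of $\pi_i\|r_i(t_k^-)\|^2$ are corrected by

$$
r_i(t_k)=(1-\beta_i^k)\,r_i(t_k^-),\qquad 0<\beta_{\min}\le\beta_i^k\le\beta_{\max}<2.
$$

The other units are unchanged. Selection by error size is familiar from pinning impulsive control [8]. As in [12], we require

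$$
q:=1-\frac p{N_s}\beta_{\min}(2-\beta_{\max})\in(0,1).
$$

### 3.3. Synchronization constants

Choose $\vartheta_\tau,\vartheta_\delta,\vartheta_d>0$ with $\vartheta_\tau+\vartheta_\delta<2$. The constants of [12] are

$$
\begin{aligned}
L_F&=M_J(\gamma L_R+L_t)+M_J^2L_J(\gamma\bar R+\bar R_t),\\
a_s&=2L_F+\vartheta_d-\alpha(2-\vartheta_\tau-\vartheta_\delta)\min_i\sum_ja_{ij},\\
b_s&=\frac\alpha{\vartheta_\tau}\sum_{i,j}\frac{\pi_i}{\pi_j}a_{ij},\qquad
c_s=\frac{\ln(1/q)}{\Delta_{\max}}-a_s,\\
B_s&=c_\tau\bar\tau^2\nu_0^2+c_d(\bar d+\bar d_0)^2,\qquad
c_\tau=\frac\alpha{\vartheta_\delta}\sum_{i,j}\pi_ia_{ij},\qquad
c_d=\frac{M_J^2}{\vartheta_d}\sum_i\pi_i.
\end{aligned}
$$

## 4. Stability and tracking analysis

This section bounds the anchor error and the synchronization error, and then adds them to (2.2). The assumptions of Sections 2 and 3 are in force throughout.

### 4.1. Anchor tracking

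Set

$$
R_{a,0}=\|R(z_0(0),0)\|,\qquad \eta(t)=\exp(-\gamma t)R_{a,0}+\frac{\bar d_0}\gamma\bigl(1-\exp(-\gamma t)\bigr).
$$

**Proposition 4.1** (Anchor tracking). *Suppose that*

$$
\|z_0(0)-z_\varepsilon^*(0)\|\le\rho_R,\qquad 2M_J\max\{R_{a,0},\bar d_0/\gamma\}<\rho_R. \tag{4.1}
$$

*Then $e(t):=\|z_0(t)-z_\varepsilon^*(t)\|\le2M_J\eta(t)$ for all $t\ge0$.*

*Proof.* Along (3.1), the chain rule gives $\frac{d}{dt}R=-\gamma R+d_0$, so $\|R(z_0(t),t)\|\le\eta(t)$. Whenever $e(t)\le\rho_R$, Taylor's formula at $z_\varepsilon^*(t)$ yields

$$
e\le M_J\|J(z_\varepsilon^*,t)(z_0-z_\varepsilon^*)\|\le M_J\bigl(\eta+\tfrac12L_Je^2\bigr)\le M_J\eta+\tfrac12e,
$$

and hence $e\le2M_J\eta<\rho_R$. The continuous function $e$ therefore starts below $\rho_R$ and never equals $\rho_R$. The estimate thus applies at all times. $\square$

### 4.2. Delayed node-to-anchor synchronization

**Lemma 4.1** (Energy estimates). *For $k\ge1$ and almost every $t\ge0$,*

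$$
V(t_k)\le qV(t_k^-),\qquad \dot V\le a_sV+b_s\bar V+B_s. \tag{4.2}
$$

*Proof.* The $p$ largest terms of $V$ carry at least the fraction $p/N_s$ of the sum. At a correction, each of them loses the fraction $\beta_i^k(2-\beta_i^k)\ge\beta_{\min}(2-\beta_{\max})$ of its value. This proves the first inequality.

On $\mathcal D$ we have $\|F\|\le M_J(\gamma\bar R+\bar R_t)$, so $z_0$ is $\nu_0$-Lipschitz on $[-\bar\tau,\infty)$. The same bound and the fixed-time identity

$$
J(z)[F(z)-F(z')]=-\gamma[R(z)-R(z')]-[R_t(z)-R_t(z')]-[J(z)-J(z')]F(z')
$$

show that $F$ is $L_F$-Lipschitz on $\mathcal D$. Subtracting (3.1) from (3.2) gives

$$
\dot r_i=F(z_i,t)-F(z_0,t)+\xi_i+\alpha\sum_ja_{ij}\bigl[r_j(t-\tau_{ij})+\delta_{ij}-r_i\bigr],
$$

where $\|\xi_i\|\le M_J(\bar d+\bar d_0)$ and $\delta_{ij}=z_0(t-\tau_{ij})-z_0(t)$ has norm at most $\bar\tau\nu_0$. Using $2u^\top v\le\vartheta\|u\|^2+\|v\|^2/\vartheta$ and $\pi_j\|r_j(t-\tau_{ij})\|^2\le\bar V(t)$, we obtain

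$$
\begin{aligned}
\frac d{dt}\|r_i\|^2\le{}&(2L_F+\vartheta_d)\|r_i\|^2+\frac{M_J^2(\bar d+\bar d_0)^2}{\vartheta_d}\\
&+\alpha\sum_ja_{ij}\left[\frac{\bar V}{\vartheta_\tau\pi_j}+\frac{\bar\tau^2\nu_0^2}{\vartheta_\delta}-(2-\vartheta_\tau-\vartheta_\delta)\|r_i\|^2\right].
\end{aligned}
$$

Multiply by $\pi_i$ and sum over $i$. $\square$

**Proposition 4.2** (One-interval synchronization estimate). *Suppose that $\lambda_s>0$ satisfies the impulsive-delay condition*

$$
\lambda_s+q^{-1}b_s\exp(\lambda_s\bar\tau)\le c_s. \tag{4.3}
$$

*Then $qc_s>b_s$ and, for all $t\ge0$,*

$$
V(t)\le\frac{V_0}q\exp(-\lambda_st)+\frac{B_s}{qc_s-b_s}. \tag{4.4}
$$

*Proof.* Condition (4.3) gives $qc_s-b_s\ge q\lambda_s>0$. Fix $K>B_s/(qc_s-b_s)$, and put

$$
g(t)=q^{-1}V_0\exp(-\lambda_st)+K,\qquad y=V/g.
$$

Applying (4.3) to the exponential part of $g$, and the choice of $K$ to its constant part, gives

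$$
b_s\,g(t-\bar\tau)+B_s-q\dot g(t)<qc_s\,g(t). \tag{4.5}
$$

It suffices to show that $y<1$ everywhere and then let $K\downarrow B_s/(qc_s-b_s)$.

On $[-\bar\tau,0]$ we have $y\le q$. If the claim fails, right-continuity gives a first time $T>0$ with $y(T)\ge1$, say $T\in[t_k,t_{k+1})$. Then $y(t_k)\le q$: this is known for $k=0$, and otherwise $y(t_k)\le q\,y(t_k^-)\le q$. Since $y$ is continuous on $[t_k,T]$, there is a last $s\in[t_k,T)$ with $y(s)=q$.

For $t\in(s,T)$, we have $V(t)\ge qg(t)$ by the choice of $s$. We also have $\bar V(t)\le g(t-\bar\tau)$, by the choice of $T$ and because $g$ is nonincreasing. By (4.2) and (4.5), almost everywhere on $(s,T)$,

$$
\frac d{dt}\ln y\le a_s+\frac{b_s\,g(t-\bar\tau)+B_s}{qg(t)}-\frac{\dot g(t)}{g(t)}<a_s+c_s=\frac{\ln(1/q)}{\Delta_{\max}}.
$$

Since $T-s\le\Delta_{\max}$, integration gives $y(T)<y(s)/q=1$, a contradiction. $\square$

### 4.3. Complete tracking estimate

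**Theorem 4.1** (Complete tracking bound). *For the system of Section 3, suppose that Assumptions 2.1–2.3 and 3.1 hold, together with (4.1), and that $\lambda_s>0$ satisfies (4.3). Put*

$$
E=\sqrt{\frac{B_s}{\pi_{\min}(qc_s-b_s)}}.
$$

*Then, for all $t\ge0$,*

$$
\max_{1\le i\le N_s}\|z_i(t)-z^*(t)\|\le\sqrt{\frac{V_0}{q\pi_{\min}}}\exp\left(-\frac{\lambda_st}2\right)+E+2M_J\eta(t)+C_\varepsilon\varepsilon(t). \tag{4.6}
$$

*In particular, with $\varepsilon_\infty=\limsup_{t\to\infty}\varepsilon(t)$,*

$$
\limsup_{t\to\infty}\max_{1\le i\le N_s}\|z_i(t)-z^*(t)\|\le E+\frac{2M_J\bar d_0}\gamma+C_\varepsilon\varepsilon_\infty. \tag{4.7}
$$

*Proof.* The triangle inequality gives $\|z_i-z^*\|\le\sqrt{V/\pi_{\min}}+e+\|z_\varepsilon^*-z^*\|$. Insert (4.4), Proposition 4.1, and (2.2), and use $\sqrt{u+v}\le\sqrt u+\sqrt v$. This proves (4.6), and (4.7) follows because $\eta(t)\to\bar d_0/\gamma$. $\square$

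**Corollary 4.1** (Theorem 5.3 of [12]). *Under the hypotheses of Theorem 4.1, suppose that (4.3) is strict, which is condition (5.20) of [12]. Define*

$$
\theta_s=\frac{b_s\exp(\lambda_s\bar\tau)}{q(c_s-\lambda_s)},\qquad C_{s,0}=\frac1{q(1-\theta_s)},\qquad C_{s,u}=\frac{C_{s,0}}{c_s-\lambda_s},
$$

$$
E_s=\sqrt{\frac{C_{s,u}}{\pi_{\min}}}\Bigl[\sqrt{c_\tau}\,\bar\tau\nu_0+\sqrt{c_d}\,(\bar d+\bar d_0)\Bigr].
$$

*Then (4.6) and (4.7) hold with $V_0/q$ replaced by $C_{s,0}V_0$ and $E$ replaced by $E_s$. These are the bounds (5.27) and (5.28) of [12], where $\kappa_R=2M_J$.*

*Proof.* Since $0\le\theta_s<1$, we have $C_{s,0}\ge1/q$. Also,

$$
0<C_{s,u}^{-1}=qc_s-q\lambda_s-b_s\exp(\lambda_s\bar\tau)<qc_s-b_s,
$$

so subadditivity of the square root gives $E\le E_s$. $\square$

**Remark 4.1** (The critical rate). Suppose that $qc_s>b_s>0$, and let $\lambda^*>0$ give equality in (4.3). As $\lambda_s\uparrow\lambda^*$, one has $\theta_s\to1$, so both $C_{s,0}$ and $C_{s,u}$ diverge. The coefficients in (4.6) do not depend on $\lambda_s$, and the bound holds at $\lambda_s=\lambda^*$. The trade-off between decay rate and error floor in the original estimate is therefore unnecessary.

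**Remark 4.2** (Relation to other comparison arguments). Both [12, Lemma 5.2] and the Razumikhin-type result [2, Theorem 3.13] accumulate the effect of all past impulses and then remove the delayed term by a small-gain step. Proposition 4.2 uses only the last impulse before $T$. The history, the decay rate, and the disturbance are all carried by $g$, so no distinction is needed between large and small inputs, between signs of $a_s$, or between long and short delays. The derivative estimate is integrated over an interval, which also avoids the gap in pointwise first-contact arguments identified by Jonker and Zhang [5].

## 5. Conclusions

The tracking bound of [12] follows from a Taylor remainder, the energy estimates (4.2), and an integration inside one inter-event interval. The proof also explains the impulsive-delay condition: it prevents the normalized energy from regaining, within time $\Delta_{\max}$, the factor that one correction removes.

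The limitations of the original theorem remain. The result is local and presupposes that the trajectories stay in the regularity domain. Apart from the case of equality, (4.3) is the same conservative condition as in [12], so it does not certify the nominal simulation parameters of that paper. Doing so would require a sharper estimate than (4.2), for example one that uses the contraction of the residual instead of the Lipschitz constant $L_F$.

## References

1. W. H. Chen, W. X. Zheng, Input-to-state stability and integral input-to-state stability of nonlinear impulsive systems with delays, *Automatica*, **45** (2009), 1481–1488.
2. S. Dashkovskiy, M. Kosmykov, A. Mironchenko, L. Naujok, Stability of interconnected impulsive systems with and without time delays, using Lyapunov methods, *Nonlinear Anal. Hybrid Syst.*, **6** (2012), 899–915. Theorem numbering follows arXiv:1011.2865.
3. M. Fukushima, Z. Q. Luo, P. Tseng, Smoothing functions for second-order-cone complementarity problems, *SIAM J. Optim.*, **12** (2002), 436–460.
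4. A. Halanay, *Differential equations: Stability, oscillations, time lags*, New York: Academic Press, 1966.
5. L. Jonker, K. Zhang, Comment on "Event-triggered stabilization of linear time-delay systems via Halanay-type inequality", 2026, arXiv:2608.30885.
6. X. Liu, G. Ballinger, Uniform asymptotic stability of impulsive delay differential equations, *Comput. Math. Appl.*, **41** (2001), 903–915.
7. M. S. Lobo, L. Vandenberghe, S. Boyd, H. Lebret, Applications of second-order cone programming, *Linear Algebra Appl.*, **284** (1998), 193–228.
8. J. Lu, J. Kurths, J. Cao, N. Mahdavi, C. Huang, Synchronization control for nonlinear stochastic dynamical networks: Pinning impulsive strategy, *IEEE Trans. Neural Netw. Learn. Syst.*, **23** (2012), 285–292.
9. J. M. Ortega, W. C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, New York: Academic Press, 1970.
10. J. Sun, W. Fu, J. H. Alcantara, J. S. Chen, A neural network based on the metric projector for solving SOCCVI problem, *IEEE Trans. Neural Netw. Learn. Syst.*, **32** (2021), 2886–2900.
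11. Q. Wang, X. Liu, Impulsive stabilization of delay differential systems via the Lyapunov–Razumikhin method, *Appl. Math. Lett.*, **20** (2007), 839–845.
12. X. Wu, J. Sun, L. Wang, Y. Zhong, Event-triggered sparse anchor-assisted residual-cancellation neurodynamics for moving KKT-path tracking in time-varying second-order cone optimization, research article, AIMS Press, 2026.
13. Y. Zhang, S. S. Ge, Design and analysis of a general recurrent neural network model for time-varying matrix inversion, *IEEE Trans. Neural Netw.*, **16** (2005), 1477–1490.
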